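\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\bH}{\mathbf H}
\newcommand{\np}{\nabla^\perp}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Manifold Recovery from Noisy Data via Minimal Submanifolds\\ of the Density-Induced Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the conformal metric $P_\sigma^{4/d}g_E$, where $P_\sigma$ is the density of data drawn from a smooth closed $d$-dimensional submanifold $M\subset\R^D$ and corrupted by Gaussian noise of variance $\sigma^2$. Chen, Li and Yao introduced this metric to make totally umbilical submanifolds approximately totally geodesic.
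Our main result is that, for every $M$ and in any codimension, the metric has an exact minimal submanifold within $O(\sigma^4)$ of $M$ in every $C^k$ norm, whereas density ridges are displaced by order $\sigma^2$. The result holds outside a set of resonant noise levels whose measure near zero vanishes to infinite order. The extrinsic curvature term cancels from the second variation, so that for uniformly sampled hypersurfaces the stability spectrum recovers the Laplace spectrum of $M$.
We then determine whether noise levels must be excluded. For closed curves they need not be. In every dimension $d\ge2$ they must be, already for hypersurfaces arbitrarily close to a round sphere.
Finally, a kernel estimator with a random bandwidth avoids the resonances and attains fourth-order accuracy given only an upper bound on $\sigma$.
\end{abstract}

\section{Introduction}
Data near a $d$-dimensional submanifold $M\subset\R^D$ are often analyzed by changing the ambient metric according to the data density. One hopes that the distinguished curves and surfaces of the new metric follow $M$. Once the observations are noisy, this raises a question of identification: is $M$ close to an object that the metric alone singles out, and how close?

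The usual surrogates for $M$ come from manifold fitting. Under Gaussian noise of variance $\sigma^2$, \citet{Genovese2014} show that a density ridge lies within $O(\sigma^2\log(1/\sigma))$ of $M$, and \citet{LiYao2026} reach $O(\sigma^2)$ by local averaging. \citet{QiaoYao2026} prove that the log-density ridge is displaced by $\frac12\sigma^2\bH+o(\sigma^2)$, where $\bH$ is the trace of the second fundamental form. This bias can be reduced by combining several smoothing scales; see the work of Zhu et al.\ discussed in \citet[Section~1.3]{QiaoYao2026}.

A second line of work uses the density to define a variational problem. Fermat distances weight length by a negative power of the density \citep{Groisman2022,Trillos2024}, and weighted area minimization is a classical tool of surface reconstruction \citep{Zhao2000}. \citet{ChenLiYao2026} recover tangent spaces and second fundamental forms from derivatives of the noisy density $P_\sigma$, with $O(\sigma^2)$ error at points of $M$. Their formulas lead them to a metric with a \emph{positive} power,
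\begin{equation}\label{eq:metric}
g_\sigma=P_\sigma^{4/d}g_E .
\end{equation}
Their Theorem~5.1 states that a totally umbilical $M$ has second fundamental form $O(\sigma)$ in this metric. For $d\ge2$ such an $M$ is a round sphere. The statement cannot extend to other $M$, because the trace-free second fundamental form is conformally invariant.

In this paper we ask what the metric \eqref{eq:metric} knows about a general $M$. The trace of the second fundamental form is not conformally invariant, so the natural objects are the minimal submanifolds of $g_\sigma$. We ask whether one of them lies near $M$, at what distance, and for which $\sigma$. The definition of these objects involves one density and the dimension $d$, but not the value of $\sigma$.

A linear model suggests the answer. If $M$ is the graph of a small function $h$ over $\R^d$, the linearized ridge is the graph of $e^{\sigma^2\Delta/2}h$, and the linearized minimal submanifold is the graph of
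\[
\big(1+\tfrac12\sigma^2\Delta\big)^{-1}e^{\sigma^2\Delta/2}h=h+\tfrac18\sigma^4\Delta^2h+\cdots .
\]
Thus the $\sigma^2$ bias cancels, at the price of a resonance whenever $2/\sigma^2$ is an eigenvalue of $-\Delta$.

Such resonances are familiar in geometric singular perturbation problems \citep{Malchiodi2002,Mahmoudi2006,delPino2007}. Our proof of existence for most $\sigma$ follows the method of those papers, which combines a high-order approximate solution with monotonicity of the small eigenvalues. That method leaves the resonant parameters undecided. Here we also treat them. For curves we pass through every resonance, using a twist condition in the spirit of the Birkhoff--Lewis theorem. In higher dimensions we show that a resonance can destroy the solution.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:expansion} expands the volume functional of $g_\sigma$. Section~\ref{sec:population} contains the population-level results, Section~\ref{sec:resonance} treats the resonant noise levels, and Section~\ref{sec:sample} passes to samples. The theorems are proved in Section~\ref{sec:proofs} and the lemmas in the appendices.

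\subsection{Main Results}
Let $M\subset\R^D$ be a closed connected $C^\infty$ submanifold of dimension $1\le d<D$, with volume measure $\mu$ and a smooth positive probability density $\rho$. The observation
\[
\mathcal Y=\mathcal X+\xi,\qquad \mathcal X\sim\rho\,d\mu,\quad \xi\sim\mathcal N(0,\sigma^2I_D)\ \text{independent of }\mathcal X,
\]
has density $P_\sigma$. The model of \citet{ChenLiYao2026} is the case of constant $\rho$.

At the population level, we find a set $\mathcal E$ with $|\mathcal E\cap(0,\delta)|=O(\delta^n)$ for every $n$ such that, for small $\sigma\notin\mathcal E$, the metric $g_\sigma$ has a closed minimal submanifold
\[
M_\sigma=\{x+u_\sigma(x):x\in M\},\qquad u_\sigma=\sigma^4u_2+O(\sigma^6)\quad\text{in every }C^k .
\]
Its position, tangent spaces and second fundamental form therefore all have $O(\sigma^4)$ error. Conversely, every closed minimal submanifold of bounded geometry in $\{P_\sigma\ge1\}$ is within $O(\sigma^4)$ of $M$. The eigenvalues of the second variation at $M_\sigma$ are
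\[
\lambda_j-2\sigma^{-2}+O(\sigma^2+\sigma^4\lambda_j),
\]
where, for a uniformly sampled hypersurface, $\lambda_j$ are the Laplace--Beltrami eigenvalues of $M$.

Next, we show that the role of $\mathcal E$ depends on the dimension.
\begin{itemize}
\item For $d=1$, in any codimension, one can take $\mathcal E=\emptyset$.
\item For every $d\ge2$, a Baire-generic convex hypersurface of revolution with equatorial symmetry has noise levels accumulating at zero at which no minimal graph of slope at most one lies within $\sigma^3/\log(1/\sigma)$ of it.
\end{itemize}

Finally, at the sample level, we obtain error $O(h_0^4)$ from any upper bound $h_0\ge\sigma$ and a number of observations polynomial in $1/h_0$. We do not optimize this polynomial, and we assume more smoothness than the ridge results cited above.

\section{Notation and Preliminaries}\label{sec:prelim}
This section sets up normal graphs and the norms used to measure them. We write $t=\sigma^2$ and $q=D-d$ throughout.

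\subsection{Geometric Setup}
Let $\tau$ be the reach of $M$, $V_M$ its volume, $\Pi$ its second fundamental form, and $\bH=\Tr\Pi$. For $v\in T_x^\perp M$ let $S_v$ be the shape operator and $A_v=I-S_v$. For $r<\tau$ we identify $T(r)=\{(x,v):|v|\le r\}$ with the closed tube of points $x+v$, and we write $\pi(x+v)=x$. In these coordinates Lebesgue measure is $\det A_v\,dv\,d\mu(x)$.

The $g_\sigma$-volume of a $d$-dimensional submanifold $\Sigma$ is $\int_\Sigma P_\sigma^2\,d\mu_\Sigma$. Hence $\Sigma$ is minimal for $g_\sigma$ if and only if
\begin{equation}\label{eq:minimal}
\bH_\Sigma=2(\nabla\log P_\sigma)^{\perp},
\end{equation}
where $\perp$ is the component normal to $\Sigma$. All curvatures and distances are Euclidean.

\subsection{Normal Graphs and Scaled Norms}
The graph of a normal field $u$ is $\Sigma_u=\{x+u(x):x\in M\}$. Let $\np$ be the normal connection. Inner products of sections and adjoints refer to $L^2=L^2(\rho^2d\mu)$. The operator
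\[
\mathcal L=(\np)^*\np
\]
has eigenvalues $\lambda_1\le\lambda_2\le\cdots$. If $q=1$ and $\rho$ is constant, it is the nonnegative Laplace--Beltrami operator.

Put $\nabla_\sigma=\sigma\np$, and define the norms $C^k_\sigma$ and $H^k_\sigma$ by using $\nabla_\sigma$ in place of $\np$. Up to the normalization of volume, these are the usual norms on the dilated manifold $\sigma^{-1}M$, whose geometry is uniformly bounded. Elliptic estimates therefore hold with constants independent of $\sigma$, and
\begin{equation}\label{eq:sobolev}
\|w\|_{C^k_\sigma}\le C\sigma^{-d/2}\|w\|_{H^{s+k}_\sigma}\qquad(s>d/2).
\end{equation}

\subsection{Generic Notation}
The noise level is always taken sufficiently small. Constants $c,C>0$ may depend on $M$, $\rho$ and fixed integer parameters, but not on $\sigma$. We write $\Phi_\sigma$ for the density of $\mathcal N(0,\sigma^2I_D)$.

\section{Asymptotic Expansion of the Volume Functional}\label{sec:expansion}
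We now write the $g_\sigma$-volume of a normal graph in a form that explains the exponent $4/d$. The lemmas of this section are proved in Appendix~\ref{app:expansion}.

\subsection{The Square of the Noisy Density}
The first part of the next lemma is a smooth version of \citet[Theorem~3.1]{ChenLiYao2026}. See \citet{Brosse2026} for related expansions.

\begin{lemma}\label{lem:density}
There is a function $b(t,x,v)$, smooth on $[0,1]\times T(\tau/2)$, such that
\[
P_\sigma(x+v)=(2\pi t)^{-q/2}\,\frac{\rho(x)}{\sqrt{\det A_v}}\,\exp\Big(-\frac{|v|^2}{2t}+t\,b(t,x,v)\Big).
\]
Put $u_2(x)=\partial_vb(0,x,0)$. If $\rho$ is constant and $n_1,\dots,n_q$ is an orthonormal normal frame, then
\begin{equation}\label{eq:u2}
\langle u_2,v\rangle=\frac18\Big(\langle\Delta^\perp\bH,v\rangle+2\sum_a\Tr(S_{n_a}^2S_v)-\Tr(S_{\bH}S_v)\Big).
\end{equation}
\end{lemma}

On squaring, the curvature factor becomes the reciprocal of the Jacobian of the tube:
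\[
P_\sigma^2\,dy=(2\pi t)^{-q}e^{-|v|^2/t+2tb}\,dv\,\rho^2d\mu .
\]
Up to the factor $e^{2tb}$, the squared density thus describes centered noise acting only in the normal directions. The same half-density cancellation is used in the quantum mechanics of constrained particles \citep{daCosta1981}.

The cancellation also takes place on graphs. The differential of $x\mapsto x+u(x)$ is $A_u+\np u$, so the induced metric is $A_u^2+p^Tp$ with $p=\np u$. Hence the $g_\sigma$-volume of $\Sigma_u$ is $(2\pi t)^{-q}\mathcal A(u)$, where
\begin{equation}\label{eq:functional}
\begin{gathered}
\mathcal A(u)=\int_M\Lambda(t,x,u,\np u)\,\rho^2d\mu,\qquad \Lambda=e^{-|u|^2/t+2tb(t,x,u)}J,\\
J(x,u,p)=\sqrt{\det\big(I+A_u^{-1}p^TpA_u^{-1}\big)}=1+\tfrac12|pA_u^{-1}|^2+O(|p|^4).
\end{gathered}
\end{equation}
Variations of $u$ span the normal spaces of $\Sigma_u$ modulo its tangent spaces. So $\Sigma_u$ is minimal if and only if the gradient $\mathcal F(u)=\Lambda_u+(\np)^*\Lambda_p$ vanishes. With $\bar b(x)=b(t,x,u(x))$,
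\begin{equation}\label{eq:EL}
\frac J\Lambda\mathcal F(u)=-\frac2t\big(Ju-J_p\langle u,\np u\rangle\big)+2t\big(J\,\partial_vb-J_p\nabla\bar b\big)+J_u+(\np)^*J_p .
\end{equation}

\begin{lemma}\label{lem:formal}
There are smooth normal fields $u_3,u_4,\dots$ such that, for every $K\ge2$, the field $u^K=\sum_{j=2}^Kt^ju_j$ satisfies $\mathcal F(u^K)=O(t^K)$ in every $C^k$.
\end{lemma}

\subsection{The Rescaled Equation}
Fix $K$, put $m(x)=e^{tb(t,x,0)}$, and substitute
\begin{equation}\label{eq:subst}
u=u^K+\sigma w/m .
\end{equation}
Then $\mathcal A=\int\ell(\sigma,x,w,\nabla_\sigma w)\rho^2d\mu$, where $\ell$ is smooth in all its arguments up to $\sigma=0$. The quantities $u^K/\sigma$, $\np u^K$, $\sigma\nabla m$ and $t\,(b(t,x,u)-b(t,x,0))$ are all $O(\sigma^3)$. Hence, together with all derivatives in $(x,w,p)$,
\begin{equation}\label{eq:ell}
\ell(\sigma,x,w,p)=m^2e^{-|w|^2/m^2}J(x,\sigma w/m,p/m)+O(\sigma^3).
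\end{equation}
In particular $\ell(0,x,w,p)=e^{-|w|^2}\sqrt{\det(I+p^Tp)}$, which is even in $(w,p)$.

The gradient $F(w)=\ell_w+\nabla_\sigma^*\ell_p$ is a smooth function of $\sigma$, $x$ and $jw=(w,\nabla_\sigma w,\nabla^2_\sigma w)$. We split it into its constant, linear and nonlinear parts,
\[
F(w)=f+Lw+Q(w),\qquad Q(w)=Q_2(w)+Q_3(w)+O(|jw|^4),
\]
where $Q_i$ is homogeneous of degree $i$ in $jw$. By Lemma~\ref{lem:formal}, $f=O(\sigma^{2K+1})$ in every norm. By evenness at $\sigma=0$, \emph{the coefficients of $Q_2$ are $O(\sigma)$}.

\begin{lemma}\label{lem:linear}
\begin{enumerate}[label=(\roman*)]
\item If $\|\bar u\|_{C^1}\le Ct^2$, the second variation of $\mathcal A$ at $\bar u$ in the direction $\sigma w/m$ is $\langle(t\mathcal L-2)w,w\rangle+O(t^2)\|w\|^2_{H^1_\sigma}$.
\item $L$ is self-adjoint and $L=t\mathcal L-2+\sigma^4L_1$, with $L_1:H^{k+2}_\sigma\to H^k_\sigma$ uniformly bounded. Moreover, $\|w\|_{H^{k+2}_\sigma}\le C(\|Lw\|_{H^k_\sigma}+\|w\|_{L^2})$.
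\item The ordered eigenvalues $\nu_j(\sigma)$ of $L$ are continuous and satisfy $|\nu_j-(t\lambda_j-2)|\le Ct^2(1+t\lambda_j)$. Each function $(\nu_j+\frac32)/\sigma$ is nondecreasing in $\sigma$.
\end{enumerate}
\end{lemma}

We shall also replace $P_\sigma$ by $P_\sigma e^\chi$, for a smooth function $\chi$ on $T(2\sigma)$. Write $[\chi]_k=\max_{i\le k}\sigma^i\sup|\nabla^i\chi|$. The gradient becomes
\begin{equation}\label{eq:G}
F(w)+G(w)=e^{2\chi}\big(F(w)+2\ell\,\partial_w\chi-2\ell_p\nabla_\sigma\chi\big),
\end{equation}
where $\chi$ is evaluated along the graph.

\begin{lemma}\label{lem:nonlinear}
Assume that the norms $[\chi]_k$ appearing below are at most one.
\begin{enumerate}[label=(\roman*)]
\item If $\|w\|_{C^2_\sigma}\le1$, then $|G(w)-G(0)|\le C[\chi]_2|jw|$ pointwise.
\item Let $s>d/2$ be an integer. Then $\|G(0)\|_{H^s_\sigma}\le C[\chi]_{s+3}$. On the ball of radius $r\le c\sigma^{d/2}$ in $H^{s+2}_\sigma$, the map $Q+G$ is Lipschitz into $H^s_\sigma$ with constant $C(\sigma^{-d/2}r+[\chi]_{s+3})$.
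\item Let $w\in C^2$ solve $F(w)+G(w)=0$. Suppose that $\|w\|_{C^2_\sigma}\le1$, or that $q=1$, $|w|\le1$ and $|\nabla_\sigma w|\le3$. Then $w$ is smooth, and $\|w\|_{C^k_\sigma}\le C_k(\|w\|_{C^0}+\sigma^{2K}+[\chi]_{k+1})$ for $k\ge2$.
\end{enumerate}
\end{lemma}

\section{Population-Level Minimal Submanifolds}\label{sec:population}
We next turn the formal series into an exact minimal submanifold, characterize its accuracy without reference to normal graphs, and compute its second variation. The proofs are in Section~\ref{sec:pf-population}.

\subsection{Existence and Accuracy}
\begin{theorem}\label{th:existence}
There are $\sigma_0>0$ and a set $\mathcal E\subset(0,\sigma_0]$, with $|\mathcal E\cap(0,\delta)|=O(\delta^n)$ for every $n$, such that the following holds. For each $\sigma\in(0,\sigma_0]\setminus\mathcal E$ there is a smooth normal field $u_\sigma$ whose graph $M_\sigma$ is minimal for $g_\sigma$, and for all $K\ge2$ and $k\ge0$,
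\begin{equation}\label{eq:expansion}
\Big\|u_\sigma-\sum_{j=2}^K\sigma^{2j}u_j\Big\|_{C^k}\le C_{K,k}\,\sigma^{2K+2}.
\end{equation}
\end{theorem}

The order $\sigma^4$ is exact in general. For a uniformly sampled plane curve, \eqref{eq:u2} gives $u_2=\frac18(\kappa''+\kappa^3)$ times the unit normal. For the unit sphere $S^d$ it gives $\frac18d(2-d)$ times the inward normal.

\begin{remark}[Other exponents]
For the metric $P_\sigma^{2\alpha/d}g_E$ with $\alpha\ne0$, the factor $2$ in \eqref{eq:minimal} is replaced by $\alpha$. By Lemma~\ref{lem:density}, $\partial_v\log P_\sigma=-v/t+\frac12\bH+O(|v|+t)$. So any family of minimal graphs that tends to $M$ in $C^2$ satisfies
\[
u=\Big(\frac12-\frac1\alpha\Big)\sigma^2\bH+o(\sigma^2).
\]
Since $\bH\not\equiv0$ on a closed submanifold, \eqref{eq:metric} is the only power of the density without second-order bias. The limit $\alpha\to\infty$ gives the bias of the ridge. The Fermat exponents $\alpha<0$ give a larger one.
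\end{remark}

\subsection{Identification from the Density}
Say that a closed immersed $d$-dimensional submanifold $\Sigma$ is \emph{$B$-regular} if its second fundamental form and the first two covariant derivatives of that form are bounded by $B$.

\begin{theorem}\label{th:identification}
For each $B$ there are $C$ and $\sigma_0>0$ such that, for every $\sigma\le\sigma_0$, every nonempty $B$-regular minimal submanifold of $g_\sigma$ contained in $\{P_\sigma\ge1\}$ is within Hausdorff distance $C\sigma^4$ of $M$.
\end{theorem}

If $B$ exceeds the corresponding bound for $M$, then $M_\sigma$ belongs to this class for small $\sigma\notin\mathcal E$.

\subsection{Second Variation}
Let $\zeta_1\le\zeta_2\le\cdots$ be the eigenvalues of the second variation of $\int_\Sigma P_\sigma^2\,d\mu_\Sigma$ at $\Sigma=M_\sigma$, relative to the squared norm $\int_{M_\sigma}|X|^2P_\sigma^2$ on normal fields $X$.

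\begin{theorem}\label{th:spectrum}
Uniformly in $j$ and $\sigma\notin\mathcal E$,
\[
\zeta_j=\lambda_j-\frac2{\sigma^2}+O(\sigma^2+\sigma^4\lambda_j).
\]
Consequently, the Morse index of $M_\sigma$ is asymptotic to $q\,|B_d(0,1)|\,V_M(2\pi^2\sigma^2)^{-d/2}$, where $|B_d(0,1)|$ is the volume of the unit ball.
\end{theorem}

A stability operator usually contains a term of order one that is quadratic in $\Pi$. Here the Hessian of the log-density cancels it. The large index shows that $M_\sigma$ cannot be found by minimization. Principal curves are saddle points as well \citep{Duchamp1996}.

\section{Resonant Noise Levels}\label{sec:resonance}
The set $\mathcal E$ arises from noise levels at which $L$ is nearly singular. At such levels, existence is decided by the nonlinear terms. The theorems of this section are proved in Section~\ref{sec:pf-resonance}, and Lemma~\ref{lem:zonal} in Appendix~\ref{app:resonance}.

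\subsection{Closed Curves}
\begin{theorem}\label{th:curves}
If $d=1$, then Theorem~\ref{th:existence} holds with $\mathcal E=\emptyset$. Thus, for every small $\sigma$, the metric $P_\sigma^4g_E$ has a closed geodesic satisfying \eqref{eq:expansion}.
\end{theorem}

On a curve, three waves of equal wavelength cannot have frequencies summing to zero, so the cubic part of $\mathcal A$ can be removed. The quartic part turns out to be negative definite on the resonant modes, and this forces a critical point.

\subsection{Higher Dimensions}
For $d\ge2$, three frequencies of equal length can form an equilateral triangle, and the cubic part survives. Let $\mathcal R_d$ be the set of closed connected smooth hypersurfaces of $\R^{d+1}$ that have positive principal curvatures and are invariant under $O(d)\times O(1)$. As radial graphs, they form an open subset of a Fr\'echet space, and hence a Baire space. This set contains the round sphere.

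\begin{theorem}\label{th:gaps}
Let $d\ge2$ and let $\rho$ be constant. For every $M$ in a dense $G_\delta$ subset of $\mathcal R_d$, there is an open set of noise levels accumulating at zero at which $g_\sigma$ has no minimal graph $\Sigma_u$ with
\begin{equation}\label{eq:forbidden}
\sup|u|\le\frac{\sigma^3}{\log(1/\sigma)},\qquad \sup|\np u|\le1 .
\end{equation}
In particular, for such $M$ the set $\mathcal E$ in Theorem~\ref{th:existence} cannot be empty, or even of measure zero.
\end{theorem}

We do not know whether less accurate minimal graphs always exist at these levels. The proof reduces the problem to a quadratic equation with negative discriminant. It uses the following isolated modes, where $\Pi$ is the scalar form for the inward normal.

\begin{lemma}\label{lem:zonal}
For a dense set of $M\in\mathcal R_d$, there are $c>0$ and arbitrarily large simple eigenvalues $\lambda$ of $\mathcal L$ at distance at least $c$ from the rest of the spectrum, whose normalized eigenfunctions $\phi$ are $O(d)\times O(1)$-invariant and satisfy
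\[
\sup|\phi|\le c^{-1}\lambda^{(d-1)/4},\qquad
\frac1\lambda\int_M\phi\,\Pi(\nabla\phi,\nabla\phi)\,d\mu\ge c\,\lambda^{(d-3)/4}.
\]
\end{lemma}

\section{Sample-Level Estimator}\label{sec:sample}
Gaussian kernel smoothing raises the noise level, so a random bandwidth avoids the resonances with high probability. Let $y_1,\dots,y_N$ be i.i.d.\ with density $P_\sigma$, where $\sigma\le h_0$ and only $h_0$ is known. Draw $h$ uniformly from $[h_0,2h_0]$, independently of the sample, and put
\[
\widetilde P(y)=\frac1N\sum_{i=1}^N\Phi_h(y-y_i).
\]

\begin{corollary}\label{co:sample}
Fix $B$. There is an exponent $C_0=C_0(D)$ such that, if $h_0$ is small and $N\ge h_0^{-C_0}$, the following statements hold with probability at least $1-Ch_0$. The metric $\widetilde P^{4/d}g_E$ has a minimal graph $\Sigma_u\subset\{\widetilde P\ge1\}$ with $\|u\|_{C^4}\le Ch_0^4$. Every nonempty $B$-regular minimal submanifold of this metric in $\{\widetilde P\ge1\}$ is within Hausdorff distance $Ch_0^4$ of $M$.
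\end{corollary}

\section{Proofs}\label{sec:proofs}
\subsection{Proofs for Section~\ref{sec:population}}\label{sec:pf-population}

\subsubsection{Proof of Theorem~\ref{th:existence}}
\begin{proof}
Fix integers $n>d$ and $s>d/2+2$, and take $K=n+d+1$. Let $\mathcal E_n$ be the set of small $\sigma$ at which $L$ has an eigenvalue in $[-\sigma^n,\sigma^n]$.

We first bound the measure of $\mathcal E_n$. Suppose that $\sigma<\sigma'$ lie in $[\delta,2\delta]$ and that $|\nu_j|\le(2\delta)^n$ at both points. The monotonicity in Lemma~\ref{lem:linear}(iii) gives
\[
\frac{\sigma'}{\sigma}\le\frac{\frac32+(2\delta)^n}{\frac32-(2\delta)^n},
\]
so $\sigma'-\sigma\le C\delta^{n+1}$. By the same lemma, only indices with $\lambda_j\le C\delta^{-2}$ can occur, and by Weyl's law there are $O(\delta^{-d})$ of them. Summing over $j$ and over dyadic intervals yields
\begin{equation}\label{eq:measure}
|\mathcal E_n\cap(0,\delta)|\le C\delta^{n+1-d}.
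\end{equation}

Now let $\sigma\notin\mathcal E_n$. For later use, we allow a perturbation with $[\chi]_{s+3}\le\sigma^{2K}$. By Lemma~\ref{lem:linear}(ii), $L^{-1}:H^s_\sigma\to H^{s+2}_\sigma$ has norm at most $C\sigma^{-n}$. Consider
\[
w\longmapsto-L^{-1}\big(f+Q(w)+G(w)\big)
\]
on the ball of radius $r=\sigma^{n+1+d/2}$ in $H_\sigma^{s+2}$. By Lemma~\ref{lem:nonlinear}(ii), its Lipschitz constant is $O(\sigma)$, and the image of $0$ has norm $O(\sigma^{2K-n})=o(r)$. It therefore has a fixed point, and \eqref{eq:sobolev} gives
\begin{equation}\label{eq:w-small}
\|w\|_{C^4_\sigma}\le C\sigma^{n+1}.
\end{equation}
When $\chi=0$, Lemma~\ref{lem:nonlinear}(iii) extends this bound to every $C^k_\sigma$. The corresponding minimal graph then satisfies
\begin{equation}\label{eq:level-n}
\|u-u^K\|_{C^k}\le C_{n,k}\,\sigma^{n+2-k}.
\end{equation}

Finally, we let $n$ grow as $\sigma$ decreases. Choose $\sigma_n\downarrow0$, all below $\frac12$, so that for $\delta,\sigma\le\sigma_n$ and $k\le n/2$ the following hold:
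\begin{itemize}
\item the right side of \eqref{eq:measure} is at most $\delta^{n-d}$;
\item the right side of \eqref{eq:level-n} is at most $\sigma^{n/2}$;
\item $\|u^K-u^{K'}\|_{C^k}\le(\|u_{K'+1}\|_{C^k}+1)\,t^{K'+1}$ for every $2\le K'<K$.
\end{itemize}
On $(\sigma_{n+1},\sigma_n]$ use the $n$th construction, and let $\mathcal E$ agree with $\mathcal E_n$ there. Then $|\mathcal E\cap(0,\delta)|\le2\delta^{n-d}$ for $\delta\le\sigma_n$, and \eqref{eq:expansion} follows.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:identification}}
\begin{proof}
Outside $T(\tau/2)$ we have $P_\sigma\le(2\pi t)^{-D/2}e^{-\tau^2/8t}<1$. So the given submanifold $\Sigma$ lies in this tube. Let $\delta=\max_\Sigma|v|$, where $v=y-\pi(y)$. At a maximum point, $v=\frac12\nabla|v|^2$ is normal to $\Sigma$. By Lemma~\ref{lem:density}, $\nabla\log P_\sigma=-v/t+O(1)$. Pairing \eqref{eq:minimal} with $v$ at that point gives $\delta\le Ct$.

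Along a complete unit-speed geodesic of $\Sigma$ for the induced Euclidean metric, $v$ is bounded by $\delta$. Its fourth derivative is bounded by $C$, because $\Sigma$ is $B$-regular. By the Landau--Kolmogorov inequality, its first and second derivatives are $O(\delta^{3/4})$ and $O(\delta^{1/2})$. Hence $d\pi=\mathrm{id}-dv$ is injective on $T\Sigma$, and $\pi:\Sigma\to M$ is a covering. Each sheet is a graph with
\[
|u|\le\delta,\qquad|\np u|\le C\delta^{3/4},\qquad|(\np)^2u|\le C\delta^{1/2}.
\]
In \eqref{eq:EL}, the first term has norm at least $|u|/t$, and the others are $O(t+\delta^{1/2})$. Therefore $\delta\le Ct^2+Ct\delta^{1/2}$, which implies $\delta\le Ct^2$. Since $\pi$ maps $\Sigma$ onto $M$, this bounds the Hausdorff distance.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:spectrum}}
\begin{proof}
At a critical submanifold, the second variation depends only on the normal part of the variation field. Let $X$ be the component of $\sigma w/m$ normal to $M_\sigma$. Since $\np u_\sigma=O(t^2)$, the map $w\mapsto X$ is a bundle isomorphism and $|X|^2=tm^{-2}|w|^2(1+O(t^4))$. Also $\Lambda=m^2(1+O(t^3))$ along $u_\sigma$. Thus
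\[
(2\pi t)^q\int_{M_\sigma}|X|^2P_\sigma^2=t\|w\|_{L^2}^2\big(1+O(t^3)\big).
\]
Lemma~\ref{lem:linear}(i) and the min--max principle give $t\zeta_j=t\lambda_j-2+O(t^2(1+t\lambda_j))$. The index follows from Weyl's law for $\mathcal L$ on a bundle of rank $q$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:resonance}}\label{sec:pf-resonance}

\subsubsection{Proof of Theorem~\ref{th:curves}}
\begin{proof}
Fix $n\ge2$. It suffices to find $K>n$ and, for every small $\sigma$, a solution of $F(w)=0$ with $\|w\|_{C^2_\sigma}\le C\sigma^{2n}$. Lemma~\ref{lem:nonlinear}(iii) then gives \eqref{eq:level-n}, and the last step in the proof of Theorem~\ref{th:existence} applies. Let $x$ be arclength, and let a prime denote $\nabla_\sigma$ in the unit tangent direction.

\emph{Step 1: a bounded number of small eigenvalues.}
Put $e=(|w'|^2+2|w|^2)^{1/2}$. The form of $L$ gives $|w''+2w|\le C(|Lw|+\sigma e)$, and so $|de/dx|\le C(e+\sigma^{-1}|Lw|)$. Integrating around the curve and using Lemma~\ref{lem:linear}(ii), we obtain
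\begin{equation}\label{eq:ode}
\|w\|_{C^1_\sigma}\le C\big(\|w\|_{L^2}+\sigma^{-1}\|Lw\|_{L^2}\big).
\end{equation}
Let $E_0$ be the span of the eigensections with $|\nu_j|\le\sigma$. By \eqref{eq:ode}, $\sup|w|\le C\|w\|_{L^2}$ on $E_0$. An orthonormal basis of $E_0$ thus satisfies $\sum_i|w_i(x)|^2\le qC^2$, and integration gives $\dim E_0\le n_0$. For small $\sigma$, the bound $n_0$ can be chosen independently of $K$, since $K$ enters $L$ only at order $\sigma^4$. We now fix $K=8\cdot6^{n_0}n$.

Among the $n_0+1$ numbers $\gamma=\sigma^{6^in}$, $0\le i\le n_0$, there is one such that no $|\nu_j|$ lies in $(\gamma^6,\gamma]$. Let $E\subset E_0$ be the span of the eigensections with $|\nu_j|\le\gamma^6$, and put $r=\gamma^2$. Then $\sigma^K\le r^4$. The eigenvalue equation, \eqref{eq:ode} and $\dim E\le n_0$ give
\[
\|\phi\|_{C^k_\sigma}\le C\|\phi\|_{L^2},\qquad\|L\phi\|_{C^k_\sigma}\le Cr^3\|\phi\|_{L^2}\qquad(\phi\in E).
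\]
The orthogonal projection onto $E$ is therefore uniformly bounded on $C^0$. By \eqref{eq:ode} and the gap,
\begin{equation}\label{eq:inverse}
\|z\|_{C^2_\sigma}\le C\gamma^{-1}\|Lz\|_{C^0}\qquad(z\perp E).
\end{equation}

\emph{Step 2: removal of the quadratic term.}
Let $\mathsf B(x;w,p)$ be a quadratic form in $(w,p)$ with values in the normal bundle. Solve $Lw=0$ for $w''$, and use this relation to eliminate the higher derivatives of $w$. For solutions of $Lw=0$ this gives
\[
L\big(\mathsf B(x;w,w')\big)=(\mathcal M_\sigma\mathsf B)(x;w,w'),\qquad Q_2(w)=\mathsf Q_\sigma(x;w,w').
\]
Here $\mathsf Q_\sigma=O(\sigma)$ is a quadratic form, and $\mathcal M_\sigma$ is a differential operator in $x$ on the finite-rank bundle of quadratic forms. Both are smooth in $\sigma$.

Each $x$-derivative of $\mathsf B$ carries a factor $\sigma$. Hence $\mathcal M_0=-(\mathcal D^2+2)$, where $\mathcal D=p\cdot\partial_w-2w\cdot\partial_p$ acts fiberwise. On quadratic forms $\mathcal D$ has the eigenvalues $0$ and $\pm2\sqrt2\,i$, so $\mathcal M_0$ is invertible. We can therefore solve $\mathcal M_\sigma\mathsf B=-\mathsf Q_\sigma+O(\sigma^K)$ order by order in $\sigma$, with $\mathsf B=O(\sigma)$.

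Let $\phi\in E$ with $\|\phi\|_{L^2}\le r$, and write $\mathsf B(\phi)=\mathsf B(x;\phi,\phi')$. The eliminations now produce errors that are bilinear in the jets of $\phi$ and $L\phi$. Thus
\[
\|\mathsf B(\phi)\|_{C^2_\sigma}\le C\sigma r^2,\qquad
\|L\mathsf B(\phi)+Q_2(\phi)\|_{C^0}\le C(\sigma^K+r^3)r^2 .
\]

\emph{Step 3: reduction to $E$.}
Put $w=\phi+\mathsf B(\phi)+z$, where $z\perp E$ and $\|z\|_{C^2_\sigma}\le\sigma r^2$. We have $f,L\phi=O(r^4)$, $Q_2(w)-Q_2(\phi)=O(\sigma^2r^3)$, and $r\le\sigma^2$. Hence
\begin{equation}\label{eq:reduced}
F(w)=Lz+Q_3(\phi)+O(\sigma^2r^3)\quad\text{in }C^0 .
\end{equation}
As a function of $z$, the difference $F(w)-Lz$ has Lipschitz constant $O(r)$ from $C^2_\sigma$ to $C^0$. Note that $Cr^3/\gamma=C\gamma r^2\le\sigma r^2$ and $r/\gamma\to0$. By \eqref{eq:inverse} and the contraction principle, there is a unique $z$ in this ball with $F(w)\in E$, and it is continuous in $\phi$. If $E=\{0\}$, we are done.

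\emph{Step 4: the sign of the quartic term.}
Let $\|\phi\|_{L^2}=r$. By \eqref{eq:reduced} and Euler's identity,
\[
\langle F(w),\phi\rangle=4\int_M\ell_4(\phi,\phi')\rho^2dx+O(\sigma r^4),
\]
where $\ell_4$ is the quartic part of $e^{-|w|^2}\sqrt{1+|p|^2}$. With $\alpha=|w|^2+\frac12|p|^2$ and $\beta=|w|^2-\frac12|p|^2$,
\[
\ell_4=\tfrac12|w|^4-\tfrac12|w|^2|p|^2-\tfrac18|p|^4=\tfrac12\alpha\beta-\tfrac14(\alpha^2-\beta^2).
\]
Along a solution of $w''=-2w$ in $\R^q$, the quantity $\alpha$ is constant, and $\beta$ is a sinusoid of mean zero with $|\beta|\le\alpha$. The mean of $\ell_4$ over a period is therefore at most $-\alpha^2/8$.

Divide $M$ into arcs of length $\sqrt2\pi\sigma$, with at most one shorter arc left over. On each arc, in a parallel normal frame, $(\phi,\phi')$ differs from such a solution by $O(\sigma r)$, and $\rho$ is constant up to $O(\sigma)$. The leftover arc contributes $O(\sigma r^4)$. Summing over the arcs,
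\[
\langle F(w),\phi\rangle\le-\frac12\int_M|\phi|^4\rho^2dx+C\sigma r^4\le-cr^4 .
\]
The continuous vector field $\phi\mapsto F(w)\in E$ thus points inward on the sphere of radius $r$. By Brouwer's theorem it has a zero in the ball. At this zero, $\|w\|_{C^2_\sigma}\le Cr\le C\sigma^{2n}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:gaps}}
\begin{proof}
Call a pair $(M,\sigma)$ \emph{obstructed} if $\sigma<1$, $\sigma^3/\log(1/\sigma)<\tau/2$, and no minimal graph satisfies \eqref{eq:forbidden}. This is an open condition. Indeed, along a convergent sequence of pairs, minimal graphs satisfying \eqref{eq:forbidden} are bounded in every $C^k$, by the elliptic estimates used for Lemma~\ref{lem:nonlinear}(iii). A subsequence then converges to such a graph for the limit pair. By Baire's theorem, it suffices to approximate each $M$ from Lemma~\ref{lem:zonal}, in any given $C^{k_0}$, by hypersurfaces $M'\in\mathcal R_d$ that are obstructed at arbitrarily small $\sigma$.

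Fix such an $M$ and an integer $K\ge k_0+d+5$. We identify normal fields with functions through the inward unit normal $\mathbf n$, and we write
\[
\omega=\sigma^{-(d-1)/2},\qquad\eta=\sigma^K .
\]

\emph{Step 1: an exact resonance.}
Let $\lambda=\lambda_j$ and $\phi$ be as in Lemma~\ref{lem:zonal}, with $\lambda$ large. By Lemma~\ref{lem:linear}(iii) and the intermediate value theorem, $\nu_j(\sigma)=0$ for some $\sigma$ with $t\lambda=2+O(\sigma^4)$. Fix this $\sigma$. All other eigenvalues of $L$ have modulus at least $c\sigma^2$. If the unit vector $\phi_*$ spans the kernel of $L$, then
\begin{equation}\label{eq:gap}
\|z\|_{H^{k+2}_\sigma}\le C\sigma^{-2}\|Lz\|_{H^k_\sigma}\qquad(z\perp\phi_*).
\end{equation}
Since $L\phi=O(\sigma^4)$ in every $H^k_\sigma$, we can choose the sign of $\phi_*$ so that $\|\phi_*-\phi\|_{H^k_\sigma}\le C\sigma^2$. By elliptic estimates and \eqref{eq:sobolev}, both $\phi$ and $\phi_*$ are $O(\omega)$ in every $C^k_\sigma$.

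By \eqref{eq:ell}, the cubic part of $\ell$ is $\sigma w\,\Pi(p,p)$, up to coefficients of size $O(\sigma^3)$. Euler's identity and Lemma~\ref{lem:zonal} give
\begin{equation}\label{eq:cubic}
\langle Q_2(\phi_*),\phi_*\rangle=3\sigma\int_M\phi\,\Pi(\nabla_\sigma\phi,\nabla_\sigma\phi)\rho^2d\mu+O(\sigma^3\omega)\ge c\,\sigma^2\omega .
\end{equation}

\emph{Step 2: a perturbation that excites the mode.}
Let $M'$ be the graph of $\eta\sigma\phi$ over $M$. This field is $O(\sigma^4)$ in $C^{k_0+2}$, so $M'\in\mathcal R_d$, and $M'\to M$ in $C^{k_0}$ as $\lambda\to\infty$. Constant factors do not affect minimality, so we may take the noisy density of $M'$ to be
\[
P_\sigma(y)e^{\chi(y)}=\rho\int_M\Phi_\sigma\big(y-x'-\eta\sigma\phi(x')\mathbf n(x')\big)\,\mathsf j(x')\,d\mu(x').
\]
Here $\mathsf j=1-\eta\sigma\phi\Tr S_{\mathbf n}+O(\eta^2\omega^2)$ is the volume element of $M'$. On $T(2\sigma)$ we have $P_\sigma\asymp\sigma^{-1}$, and the scaled derivatives of $\log P_\sigma$ are bounded. Taylor expansion in $\eta$ gives, together with all scaled derivatives in $y$,
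\begin{gather*}
\chi(y)=\eta\int_M\mathsf k(y,x')\phi(x')\,d\mu(x')+O(\eta^2\omega^2),\\
\mathsf k(y,x')=\frac{\rho\,\Phi_\sigma(y-x')}{P_\sigma(y)}\Big(\frac{\langle y-x',\mathbf n(x')\rangle}{\sigma}-\sigma\Tr S_{\mathbf n(x')}\Big).
\end{gather*}
With $x=\pi(y)$, the kernel $\mathsf k$ and its scaled derivatives are bounded by $C\Gamma$, where $\Gamma=\sigma^{-d}e^{-c|x-x'|^2/t}$. Hence $[\chi]_k\le C_k\eta\omega$. By Schur's test, $\chi$ and its scaled first derivatives are $O(\eta)$ in $L^2$ along the graph of $u^K$.

On that graph, the bracket in $\mathsf k$ is $O(\sigma+|x-x'|^2/\sigma)$, and its scaled derivative in the direction $\mathbf n(x)$ is $\langle\mathbf n(x),\mathbf n(x')\rangle=1+O(|x-x'|^2)$. Therefore
\[
\sigma\partial_{\mathbf n}\mathsf k=(2\pi t)^{-d/2}e^{-|x-x'|^2/2t}+O(\sigma\Gamma).
\]
The heat kernel of $e^{-t\mathcal L/2}$ has the same form, by its standard short-time expansion. Schur's test then gives $\partial_w\chi=\eta e^{-t\lambda/2}\phi+O(\sigma\eta)$ in $L^2$ at $w=0$. There we also have $\ell=1+O(t)$ and $\ell_p=O(t^2)$. It follows from \eqref{eq:G} that $f_*=f+G(0)$ equals $2e^{-1}\eta\phi+O(\sigma\eta)$ in $L^2$. In particular,
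\begin{equation}\label{eq:forcing}
\|f_*\|_{L^2}\le C\eta,\qquad\langle f_*,\phi_*\rangle\ge c\eta .
\end{equation}

\emph{Step 3: nonexistence.}
Suppose that $M'$ has a minimal graph satisfying \eqref{eq:forbidden}. It is also a graph over $M$, with height $o(\sigma^3)$ and slope at most two. In the variable \eqref{eq:subst}, it solves $F(w)+G(w)=0$ with $\|w\|_{C^0}=o(\sigma^2)$. By Lemma~\ref{lem:nonlinear}(iii),
\[
\delta:=\|w\|_{C^2_\sigma}+\eta\omega/\sigma=o(\sigma^2).
\]
Write $w=a\phi_*+z$ with $z\perp\phi_*$. The equation reads
\begin{equation}\label{eq:full}
Lz+f_*+Q(w)+\big(G(w)-G(0)\big)=0 .
\end{equation}
The last two terms are pointwise at most $C\sigma\delta|jw|$. We apply \eqref{eq:gap} and absorb the resulting multiple of $\|z\|_{H^2_\sigma}$ into the left side. This gives
\[
\|z\|_{H^2_\sigma}\le C\sigma^{-2}\eta+C\sigma^{-1}\delta|a|,\qquad
\|w\|_{H^2_\sigma}\le C\bar a,\qquad \bar a:=|a|+\sigma^{-2}\eta .
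\]
Using $\sup|\phi_*|\le C\omega$ and Lemma~\ref{lem:nonlinear}(i), we find
\begin{align*}
|\langle Q_2(w)-Q_2(a\phi_*),\phi_*\rangle|&\le C\sigma\omega\bar a\|z\|_{H^2_\sigma}\le C\omega\delta\bar a^2+C\sigma^{-1}\omega\eta\bar a,\\
|\langle Q(w)-Q_2(w),\phi_*\rangle|&\le C\omega\delta\bar a^2,\\
|\langle G(w)-G(0),\phi_*\rangle|&\le C\omega\eta\bar a .
\end{align*}
Now pair \eqref{eq:full} with $\phi_*$. By \eqref{eq:cubic}, \eqref{eq:forcing}, $\delta=o(\sigma^2)$ and Young's inequality,
\[
c\eta+c\sigma^2\omega a^2\le C\omega\delta\bar a^2+C\sigma^{-1}\omega\eta\bar a\le\frac c2\sigma^2\omega a^2+C\sigma^{-4}\omega\eta^2 .
\]
Thus $c\le C\sigma^{-4}\omega\eta$. The right side tends to zero because $K\ge d+5$. This contradiction shows that $(M',\sigma)$ is obstructed once $\lambda$ is large.
\end{proof}

\subsection{Proof for Section~\ref{sec:sample}}
\begin{proof}[Proof of Corollary~\ref{co:sample}]
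Given $h$, the mean of $\widetilde P$ is $P_{\bar\sigma}$, where $\bar\sigma^2=\sigma^2+h^2$. The variable $\bar\sigma$ lies in $[h_0,\sqrt5h_0]$ and has density at most $\sqrt2/h_0$. Take $n=d+6$, and take $K$ and $s$ as in the proof of Theorem~\ref{th:existence}. By \eqref{eq:measure}, $\bar\sigma\notin\mathcal E_n$ with probability at least $1-Ch_0$.

Independence of the observations gives
\[
\mathbb E\|\widetilde P-P_{\bar\sigma}\|^2_{H^i(\R^D)}\le CN^{-1}h_0^{-D-2i}.
\]
For any fixed $k$, Sobolev embedding and Markov's inequality then yield $\|\widetilde P-P_{\bar\sigma}\|_{C^k(\R^D)}\le h_0^k$ with probability at least $1-Ch_0$, provided that $C_0$ is large. On this event, $P_{\bar\sigma}\ge\frac12$ on $T(2\bar\sigma)\cup\{\widetilde P\ge1\}$. The derivatives of $P_{\bar\sigma}$ of order $i$ are $O(h_0^{-D-i})$. Taking $k$ large, we conclude that $\chi=\log(\widetilde P/P_{\bar\sigma})$ and its derivatives up to order $s+3$ are at most $\bar\sigma^{2K}$ on that set.

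The contraction argument for Theorem~\ref{th:existence} now applies at noise level $\bar\sigma$, and \eqref{eq:w-small} gives $\|u\|_{C^4}\le Ch_0^4$. On this graph $\widetilde P\ge ch_0^{-q}\ge1$. The proof of Theorem~\ref{th:identification} also applies, since $\{\widetilde P\ge1\}\subset T(\tau/2)$ and \eqref{eq:minimal} changes there only by $O(\bar\sigma^2)$.
\end{proof}

\appendix
\section{Proof of Lemmas in Section~\ref{sec:expansion}}\label{app:expansion}

\subsection{Proof of Lemma~\ref{lem:density}}
\begin{proof}
Let $y=x+v$. The function $x'\mapsto\frac12(|y-x'|^2-|v|^2)$ on $M$ is nonnegative, vanishes only at $x$, and has Hessian $A_v>0$ there. By the Morse lemma with parameters, it equals $\frac12|\zeta|^2$ in coordinates $\zeta\in\R^d$ that depend smoothly on $y$, locally in $y$. After a cutoff, $\rho\,d\mu$ becomes $a(y,\zeta)\,d\zeta$, where $a$ is smooth, compactly supported in $\zeta$, and $a(y,0)=\rho(x)(\det A_v)^{-1/2}$. Hence
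\[
(2\pi t)^{q/2}e^{|v|^2/2t}P_\sigma(y)=\big(e^{t\Delta_\zeta/2}a\big)(y,0)+O(e^{-c/t}).
\]
The remainder estimate holds with all derivatives in $(t,y)$. The right side is thus smooth and positive up to $t=0$, where it equals $a(y,0)$. Taking logarithms gives $b$.

Now let $\rho$ be constant, and put $\psi=(\det A_v)^{1/2}$ and $b_0=b(0,\cdot,\cdot)$. With $\nabla_x$ the horizontal derivative on the normal bundle, the Euclidean Laplacian is
\[
\Delta h=\psi^{-2}\big(\operatorname{div}_v(\psi^2\nabla_vh)+\operatorname{div}_x(\psi^2A_v^{-2}\nabla_xh)\big).
\]
Insert the expansion into $\partial_tP_\sigma=\frac12\Delta P_\sigma$ and divide by $P_\sigma$. The terms of order $t^0$ give
\begin{equation}\label{eq:transport}
2(1+v\cdot\partial_v)b_0=\psi\Delta\psi^{-1}=-\Delta_v\log\psi-|\nabla_v\log\psi|^2-\psi^{-1}\operatorname{div}_x(A_v^{-2}\nabla_x\psi).
\end{equation}
We have $\log\psi=-\frac12\sum_{k\ge1}\Tr(S_v^k)/k$. The parts linear in $v$ of the three terms on the right are, in order,
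\[
\sum_a\Tr(S_{n_a}^2S_v),\qquad-\tfrac12\Tr(S_{\bH}S_v),\qquad\tfrac12\langle\Delta^\perp\bH,v\rangle .
\]
The linear part of the left side of \eqref{eq:transport} is $4\langle u_2,v\rangle$. This proves \eqref{eq:u2}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:formal}}
\begin{proof}
Put $u=t^2U$. Then $J=1+O(t^4)$, $J_u=O(t^4)$ and $J_p=O(t^2)$, so the right side of \eqref{eq:EL} equals
\[
2t\big(u_2-U+t\,\mathsf R(t,x,U,\np U,(\np)^2U)\big)
\]
with $\mathsf R$ smooth. Setting the successive Taylor coefficients in $t$ of the bracket equal to zero determines $U=u_2+tu_3+\cdots$ recursively. If the series is truncated after $t^{K-2}u_K$, the bracket is $O(t^{K-1})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:linear}}
\begin{proof}
At $u,p=O(t^2)$, formula \eqref{eq:functional} gives $\Lambda=m^2(1+O(t^3))$ and
\[
\Lambda_{pp}=m^2\big(I+O(t^2)\big),\qquad\Lambda_{up}=O(t^2),\qquad\Lambda_{uu}=m^2\big(-2t^{-1}I+O(t)\big).
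\]
The second variation in the direction $\sigma w/m$ is therefore
\[
\int_M\big(t\,m^2|\np(w/m)|^2-2|w|^2\big)\rho^2d\mu+O(t^2)\|w\|^2_{H^1_\sigma}.
\]
Integration by parts gives
\[
\int_Mm^2|\np(w/m)|^2\rho^2d\mu=\int_M\Big(|\np w|^2+\frac{\operatorname{div}(\rho^2\nabla m)}{\rho^2m}|w|^2\Big)\rho^2d\mu .
\]
Since $m=1+O(t)$ in $C^2$, this proves (i).

When $\bar u=u^K$, all coefficients above are smooth in $(\sigma,x)$. The remainder in (i) is then $\sigma^4$ times the integral of a quadratic form in $(w,\nabla_\sigma w)$ with smooth coefficients. This gives the form of $L$ in (ii), and the elliptic estimate follows.

The remainder keeps this form when $\sigma\partial_\sigma$ is applied with $w$ fixed. Hence
\[
\big\langle(\sigma\partial_\sigma L-L-\tfrac32)w,w\big\rangle=\big\langle(t\mathcal L+\tfrac12)w,w\big\rangle+O(\sigma^4)\|w\|_{H^1_\sigma}^2\ge0 .
\]
So the quadratic form of $\sigma^{-1}(L+\frac32)$ is nondecreasing in $\sigma$. All assertions in (iii) now follow from the min--max principle.
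\end{proof}

\subsection{Proof of Lemma~\ref{lem:nonlinear}}
\begin{proof}
By \eqref{eq:G}, $G(w)$ is a smooth function of $(x,jw)$ whose scaled derivatives of order at most $k$ are $O([\chi]_{k+1})$. This gives (i) and the bound on $G(0)$.

For $s>d/2$, the norm $\sigma^{-d/2}\|\cdot\|_{H^s_\sigma}$ is the Sobolev norm on $\sigma^{-1}M$. It satisfies the usual product and composition estimates uniformly in $\sigma$. Write $(Q+G)(w)-(Q+G)(\tilde w)$ as the integral of the differential along the segment from $\tilde w$ to $w$. Since the differential of $Q$ vanishes at $jw=0$, we obtain (ii).

For (iii), the equation is quasilinear, and it is uniformly elliptic on bounded sets of $(w,\nabla_\sigma w)$. The gradient $\nabla_\sigma w$ is uniformly H\"older continuous on unit balls of $\sigma^{-1}M$. In the first case this is part of the hypothesis. In the second it is the interior H\"older gradient estimate for scalar quasilinear equations \citep[Theorem~13.6]{GilbargTrudinger}. We may therefore view the equation as a linear elliptic system for $w$ with uniformly H\"older coefficients and right side $-f-G(0)$. Interior Schauder estimates, applied repeatedly, give the claim.
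\end{proof}

\section{Proof of the Lemma in Section~\ref{sec:resonance}}\label{app:resonance}
\begin{proof}[Proof of Lemma~\ref{lem:zonal}]
Let $M\in\mathcal R_d$. The conclusion is invariant under dilation, so we may write the metric as $d\theta^2+R(\theta)^2g_{S^{d-1}}$ with $0\le\theta\le\pi$.

\emph{Step 1: a deformation.}
For $0\le\beta\le\beta_0$, put $R_\beta=R(1+\beta R^2)^{-1/2}$, so that $R_\beta^{-2}=R^{-2}+\beta$. This is a deformation of Cheeger type. If $\kappa_0>0$ is the principal curvature along the parallels, then $1-R'^2=R^2\kappa_0^2$ and
\[
\sqrt{1-R_\beta'^2}=R\,(1+\beta R^2)^{-3/2}\big(\kappa_0^2+3\beta+3\beta^2R^2+\beta^3R^4\big)^{1/2}.
\]
Taking this as the derivative of the height realizes the deformed metrics by a smooth family $M_\beta\in\mathcal R_d$ with $M_0=M$. It suffices to find one suitable $\beta\le\beta_0$ for each small $\beta_0$.

\emph{Step 2: isolated eigenvalues.}
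Separate variables using spherical harmonics of degree $k$ on $S^{d-1}$, and put $\mu_k=k(k+d-2)\ge k^2$. Let $\Theta=(R_\beta/\sin\theta)^{(d-1)/2}$. Multiplication by $\Theta$ conjugates the Laplacian of $M_\beta$ in this sector to
\[
-\Delta_{S^d}+\mu_k(W+\beta)+V_\beta,\qquad W=R^{-2}-\sin^{-2}\theta,\quad V_\beta=\Theta^{-1}\Delta_{S^d}\Theta .
\]
Both $W$ and $V_\beta$ are smooth on the round sphere. The radial eigenvalues $\lambda_{i,k}(\beta)$, $i\ge k$, are simple. By min--max and first-order perturbation theory,
\[
|\lambda_{i,k}-i(i+d-1)|\le C(1+\mu_k),\qquad
\partial_\beta\lambda_{i,k}=\mu_k+\langle\partial_\beta V_\beta\rangle_{i,k},
\]
where the bracket is the mean in the normalized eigenfunction.

For fixed $k$ and $i\to\infty$, this mean tends to $\pi^{-1}\int_0^\pi\partial_\beta V_\beta\,d\theta$, uniformly in $\beta$. For the eigenfunctions of the round sphere, this follows from the classical asymptotics of Gegenbauer polynomials. A bounded potential changes the eigenfunction by only $O(1/i)$ in $L^2$, because the gaps within the sector are of order $i$.

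Fix a large even $l$. Consider those curves $\beta\mapsto\lambda_{i,k}-\lambda_{l,0}$ with $k\ge1$ that meet $[-1,1]$. Each has slope at least $\mu_k/2$. For large $k$ this holds because $\partial_\beta V_\beta$ is bounded. For bounded $k$ it holds because $i$ is then large and the two means have the same limit.

Since $\lambda_{i,k}\ge c\mu_k$, these curves have $k\le Cl$. They also satisfy $l|i-l|\le C(1+\mu_k)$, so there are at most $C(1+\mu_k/l)$ of them for each $k$. For $\gamma<1$, the set of $\beta$ at which one of them lies in $[-\gamma,\gamma]$ thus has measure at most
\[
\sum_{1\le k\le Cl}C\Big(1+\frac{\mu_k}l\Big)\frac{4\gamma}{\mu_k}\le C'\gamma .
\]
Choose $\gamma$ with $C'\gamma<\beta_0/2$. The complementary sets have measure at least $\beta_0/2$ for every large even $l$, so some $\beta$ belongs to infinitely many of them. For this $\beta$ and these $l$, the eigenvalue $\lambda=\lambda_{l,0}$ is simple and $\gamma$-isolated. Its eigenfunction $\phi(\theta)$ has $l$ zeros, and so it is even about $\theta=\pi/2$. From now on we write $M,R$ for $M_\beta,R_\beta$, and we choose $\phi(0)>0$.

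\emph{Step 3: the size of $\phi$.}
We have $\phi''+(d-1)(R'/R)\phi'+\lambda\phi=0$. The rescaled functions $Z_\lambda(r)=\phi(r/\sqrt\lambda)/\phi(0)$ converge locally in $C^1$ to the radial solution $Z$ of $\Delta Z+Z=0$ on $\R^d$ with $Z(0)=1$. In terms of the Bessel function $\mathsf J_{d/2}$, one has $-Z'(r)=c_d\,r^{1-d/2}\mathsf J_{d/2}(r)$ with $c_d>0$.

The function $\varphi=R^{(d-1)/2}\phi$ solves $\varphi''+(\lambda+O(\theta^{-2}))\varphi=0$ on $(0,\pi/2]$. The logarithmic derivative of $\varphi^2+\varphi'^2/\lambda$ is therefore $O(\lambda^{-1/2}\theta^{-2})$, and this energy varies by a bounded factor on $[\lambda^{-1/2},\pi/2]$. On that interval it is comparable to $R^{d-1}(\phi^2+\phi'^2/\lambda)$. At the left endpoint it is comparable to $\phi(0)^2\lambda^{-(d-1)/2}$. Since $\int_M(\phi^2+\phi'^2/\lambda)\,d\mu\asymp1$, we conclude that
\begin{equation}\label{eq:zonal-bound}
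\phi(0)\asymp\lambda^{(d-1)/4},\qquad|Z_\lambda(r)|+|Z_\lambda'(r)|\le C(1+r)^{-(d-1)/2}\quad\big(r\le\tfrac\pi2\sqrt\lambda\big).
\end{equation}
This proves the bound on $\sup|\phi|$.

\emph{Step 4: the cubic integral.}
Let $\kappa(\theta)>0$ be the curvature of the meridian, so that $\Pi(\nabla\phi,\nabla\phi)=\kappa\phi'^2$. Integrate $(\kappa R^{d-1}\phi'^3)'$ over $[0,\pi/2]$. The boundary terms vanish, and the differential equation gives
\[
3\lambda\int_0^{\pi/2}\kappa\,\phi\,\phi'^2R^{d-1}d\theta=\int_0^{\pi/2}\big(R\kappa'-2(d-1)\kappa R'\big)\phi'^3R^{d-2}d\theta .
\]
Substitute $r=\sqrt\lambda\,\theta$ on the right and divide by $\phi(0)^3\lambda^{(4-d)/2}$. By \eqref{eq:zonal-bound}, the integrand is dominated by $C(1+r)^{-(d+1)/2}$, which is integrable because $d\ge2$. The limit as $\lambda\to\infty$ is
\[
2(d-1)\kappa(0)\,c_d^3\int_0^\infty\mathsf J_{d/2}(r)^3\,r^{1-d/2}\,dr .
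\]
Sonine's formula \citep[Section~13.46]{Watson1944} states that, for $\nu>-\frac12$,
\[
\int_0^\infty\mathsf J_\nu(r)^3r^{1-\nu}dr=\frac{2^{\nu-1}(\sqrt3/4)^{2\nu-1}}{\sqrt\pi\,\Gamma(\nu+\frac12)},
\]
where $\sqrt3/4$ is the area of the unit equilateral triangle. So the limit is positive. The two hemispheres contribute equally, and hence
\[
\frac1\lambda\int_M\phi\,\Pi(\nabla\phi,\nabla\phi)\,d\mu\ge c\,\phi(0)^3\lambda^{-d/2}\ge c'\lambda^{(d-3)/4}.\qedhere
\]
\end{proof}

\end{document}
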